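# A VISCOSITY RELAXED ALTERNATING CQ ALGORITHM FOR THE POSSIBLY INCONSISTENT SPLIT EQUALITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the viscosity relaxed alternating CQ algorithm of Zhang, Zhang and Wang, with a variable step, without assuming that the split equality problem has a solution. The sets $C$ and $Q$ are level sets of convex functions on Hilbert spaces whose subdifferentials are bounded on bounded sets. Under parameter conditions that can be met for every such problem, the iterates converge strongly to a minimizer of $\|Ax-By\|$ over $C\times Q$ if one exists, and are unbounded otherwise. One explicit parameter rule serves all consistent problems, all problems satisfying Slater's condition, and all finite-dimensional semialgebraic problems. For Lipschitz constraints satisfying Slater's condition, and within standing upper bounds on the steps and relaxations, we determine exactly which parameter sequences give convergence on every problem that has a minimizer. For non-increasing steps, this characterization extends to problems with a Hölder sensitivity bound.

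**Keywords.** Alternating CQ algorithm; Inconsistent split equality problem; Subgradient projection; Viscosity approximation method.

## 1. Introduction

Let $H_1,H_2,H_3$ be real Hilbert spaces, let $C\subset H_1$ and $Q\subset H_2$ be nonempty closed convex sets, and let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators. Moudafi's split equality problem (SEP) [12] asks for
$$x\in C,\quad y\in Q\quad\text{with}\quad Ax=By. \tag{1.1}$$
It is called consistent if it has a solution. Small errors in the data can destroy consistency, and one then wants to
$$\text{minimize }\ \|Ax-By\|^2\ \text{ over }\ C\times Q. \tag{1.2}$$

The alternating CQ algorithm of [12] projects onto $C$ and $Q$. For level sets $C=\{c\le0\}$ and $Q=\{q\le 0\}$ of convex functions, Moudafi [11] projected instead onto the half-spaces
$$C_n=\{x: c(x_n)+\langle\zeta_n,x-x_n\rangle\le0\},\qquad Q_n=\{y: q(y_n)+\langle\eta_n,y-y_n\rangle\le0\}, \tag{1.3}$$
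where $\zeta_n\in\partial c(x_n)$ and $\eta_n\in\partial q(y_n)$, and obtained weak convergence. Strongly convergent relaxed methods were given by Yu and Wang [17], Li, Tan and Zhou [9], and Gao and Liu [5]. In 2022, Zhang, Zhang and Wang [18] combined the last of these with viscosity approximation [10]:
$$\begin{cases}u_n=x_n-(1-\tau)(x_n-P_{C_n}x_n)-\tau A^*(Ax_n-By_n),\\ x_{n+1}=\alpha_nf_1(x_n)+(1-\alpha_n)(\rho_nx_n+(1-\rho_n)u_n),\\ v_n=y_n-(1-\tau)(y_n-P_{Q_n}y_n)+\tau B^*(Ax_{n+1}-By_n),\\ y_{n+1}=\alpha_nf_2(y_n)+(1-\alpha_n)(\rho_ny_n+(1-\rho_n)v_n).\end{cases} \tag{1.4}$$
Their strong convergence theorem requires a small constant step $\tau$, contractions $f_1,f_2$ with constants below $1/\sqrt2$, and non-increasing $\{\alpha_n\}$ and $\{\rho_n\}$ with $\alpha_n\to0$ and $\sum\alpha_n=\infty$. All of these results assume consistency.

For (1.2), Chen, Li and Ren [3] proved strong convergence of a regularized method that uses exact projections. Several methods for variational inequalities are also close to our subject. Iusem, Jofré and Thompson [7] combine subgradient projections with Tikhonov regularization in $\mathbb R^n$, under a regularity condition on the constraints. In Hilbert spaces, Díaz Millán [4] obtains strong convergence by using a known Slater point. Gibali, Reich and Zalas [6] need a strongly monotone operator, which the gradient in (1.2) generally is not. The penalty dynamics of Staudigl and Qu [15] describe the constraint by a Lipschitz monotone operator, which (1.3) does not supply.

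We show that (1.4) itself solves (1.2) once $\tau$ is allowed to vary suitably. Theorem 3.2 needs neither consistency nor a constraint qualification. Its parameter conditions involve a sensitivity modulus, which every problem in our setting has. It contains the theorem of [18] under weaker hypotheses (Corollary 3.3), and it gives one parameter rule for all consistent, Slater, and finite-dimensional semialgebraic problems (Corollary 3.4).

Theorem 3.6 shows that, within the standing upper bounds on $\tau_n$ and $\rho_n$, the parameter conditions are also necessary for convergence on all Slater problems with Lipschitz constraints and a minimizer. For non-increasing steps it does the same for each Hölder modulus. For example, $\alpha_n=(n+2)^{-a}$ and $\tau_n=(n+2)^{-b}$ work on this Slater class exactly when $b<a<2b$ and $a\le1$.

## 2. Preliminaries

Throughout, $c:H_1\to\mathbb R$ and $q:H_2\to\mathbb R$ are convex and subdifferentiable, $\partial c$ and $\partial q$ are bounded on bounded sets, and $C=\{c\le0\}$ and $Q=\{q\le0\}$ are nonempty. Write $t^+=\max\{t,0\}$. In the Hilbert space $H=H_1\times H_2$, with $z=(x,y)$, put
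$$D=C\times Q,\qquad h(z)=\|Ax-By\|^2,\qquad V(z)=\max\{c(x),q(y),0\},$$
$$h_*=\inf_Dh,\qquad S=\{z\in D:h(z)=h_*\}.$$
The functions $h$ and $V$ are convex and weakly lower semicontinuous. The set $S$ is closed and convex, and it is the solution set of (1.1) in the consistent case. *Slater's condition* means that $c$ and $q$ each take a negative value.

**Definition 2.1.** A *modulus* of the problem is a concave non-decreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0+)=0$ and
$$h_*-h(z)\le(1+\|z\|)\,\omega(V(z)),\qquad\forall z\in H. \tag{2.1}$$
We set $\omega^\sharp(s)=\sup_{t\ge0}(s\omega(t)-t^2)$ for $s\ge 0$. The problem *has exponent* $\theta\in(0,1]$ if a nonnegative multiple of $t^\theta$ is a modulus. In that case $\omega^\sharp(s)$ is a multiple of $s^{2/(2-\theta)}$.

Below, $K$ denotes positive constants that may change from line to line.

**Lemma 2.2.**

(i) *Every problem has a modulus. If $h_*=0$, then $\omega=0$ is one.*

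(ii) *Under Slater's condition, the problem has exponent $1$.*

(iii) *If $H$ is finite-dimensional and $c,q$ are semialgebraic, the problem has some exponent $\theta\in(0,1]$.*

(iv) *For every modulus, $\omega^\sharp(ks)\le k^2\omega^\sharp(s)$ for $k\ge1$, $\omega^\sharp(s)=o(s)$ as $s\downarrow0$, and $h_*s^2\le K\omega^\sharp(s)$ for $0\le s\le1$.*

*Proof.* (i) Let
$$\omega_0(t)=\sup\Big\{\frac{(h_*-h(z))^+}{1+\|z\|}:V(z)\le t\Big\}\le h_*.$$
If $\omega_0(0+)>0$, there are $\delta>0$ and points $z_k$ with $V(z_k)\to0$ and $h_*-h(z_k)\ge\delta(1+\|z_k\|)$. These points are bounded. A weak cluster point lies in $D$ and satisfies $h\le h_*-\delta$, which is impossible. Hence $\omega_0(0+)=0$. The function $\omega(t)=\inf_{r>0}(\omega_0(r)+h_*t/r)$ majorizes $\omega_0$ and is a modulus.

(ii) Let $\hat z=(\hat x,\hat y)$ satisfy $c(\hat x),q(\hat y)\le-\delta<0$, and let $t=V(z)$. Then $(\delta z+t\hat z)/(\delta+t)\in D$, so convexity gives $h_*\le h(z)+th(\hat z)/\delta$.

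(iii) By the Tarski–Seidenberg theorem, $\omega_0$ is semialgebraic. As $t\downarrow0$, a semialgebraic function is either eventually zero or asymptotic to a multiple of a rational power of $t$ [2]. Since $\omega_0$ is bounded and $\omega_0(0+)=0$, we get $\omega_0(t)\le Kt^\theta$ for some $\theta\in(0,1]$ and all $t$.

(iv) Concavity gives $\omega(kt)\le k\omega(t)$ for $k\ge1$. Replacing $t$ by $kt$ in the supremum proves the first claim. For $r>0$, the bound $\omega(t)\le\omega(r)(1+t/r)$ gives $\omega^\sharp(s)\le s\omega(r)+s^2\omega(r)^2/(4r^2)$, which proves the second. If $h_*>0$, then (2.1) at $z=0$ shows that $\omega\not\equiv0$. Thus $\omega(t)\ge\delta t$ on $[0,1]$ for some $\delta\in(0,1]$, and $t=\delta s/2$ gives $\omega^\sharp(s)\ge\delta^2s^2/4$. □

We compare sequences through their sums over intervals, as is customary in stochastic approximation [8]. An *interval* is a finite set $I$ of consecutive indices, and $a(I)=\sum_{n\in I}a_n$.

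**Definition 2.3.** For nonnegative sequences, write $a_n\prec b_n$ if for every $\epsilon>0$ there is $N$ such that
$$a(I)\le\epsilon\,(1+b(I))\quad\text{for all intervals } I\subset[N,\infty).$$

This holds if $a_n=o(b_n)$ or $\sum a_n<\infty$. The relation is transitive. It is preserved by adding left-hand sides and by multiplying either side by a positive constant. It implies $a(I)\le K(1+b(I))$ for all $I$, and it implies $a_n\to0$ if $\{b_n\}$ is bounded. Part (i) of the next lemma is a variant of Xu's lemma [16].

**Lemma 2.4.** *Let $s_n,\xi_n,b_n\ge0$.*

(i) *Let $0<\alpha_n\to0$, $\sum\alpha_n=\infty$, $\xi_n\prec\alpha_n$, $\mu>0$ and $\beta\ge0$. If*
$$s_{n+1}\le(1-\mu\alpha_n+\xi_n)s_n+\xi_n+\beta\alpha_n$$
*for large $n$, then $\limsup s_n\le4\beta/\mu$.*

(ii) *If $s_n\to0$ and $\xi_n\le s_{n+1}-s_n+b_ns_n$ for large $n$, then $\xi_n\prec b_n$.*

*Proof.* (i) Fix $l>2\beta/\mu$. If $s_n\ge l$, then
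$$s_{n+1}\le s_n\exp\big(-\mu\alpha_n/2+(1+1/l)\xi_n\big).$$
On every sufficiently late interval $I$, these exponents sum to at most $\log2-\mu\alpha(I)/4$. So the sequence cannot stay in $[l,\infty)$ forever, and during a late stay it at most doubles its entry value. If $s_n<l$, then $s_{n+1}\le l+o(1)$. Hence $\limsup s_n\le2l$.

(ii) Summation gives $\xi(I)\le(1+b(I))\sup_{n\ge\min I}s_n$ for late $I$. □

Now let $\alpha_n,\tau_n\in(0,1)$ satisfy $\sum\alpha_n=\infty$ and $\alpha_n\prec\tau_n$, so that $\sum\tau_n=\infty$. Let $J(n)$ be the shortest interval starting at $n$ with $\tau(J(n))\ge1$. Then
$$1\le\tau(J(n))<2,\qquad\alpha(J(n))\to0. \tag{2.2}$$
Call a set $E$ of indices *null* if $\alpha_n1_E(n)\prec\alpha_n$. Finite sets, subsets of null sets, and finite unions of null sets are null.

**Lemma 2.5.** *In this setting, suppose $\xi_n\ge0$ and $\xi(I)\le K(1+\alpha(I))$ for all intervals $I$. Then $E=\{n:\xi(J(n))\ge\delta\}$ is null for every $\delta>0$.*

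*Proof.* Given $\epsilon\in(0,1)$, choose $N$ with $\alpha(J(n))\le\epsilon$ for $n\ge N$, and let $I\subset[N,\infty)$. Cover $E\cap I$ by disjoint intervals $J(n_1),\dots,J(n_k)$, taking $n_i$ to be the least element of $E\cap I$ not yet covered. They lie in the interval $I\cup J(n_k)$, so $k\delta\le K(2+\alpha(I))$. Therefore $\alpha(E\cap I)\le k\epsilon\le\epsilon K(2+\alpha(I))/\delta$. □

## 3. Main Results

Let $f=(f_1,f_2):H\to H$, and write $z_n=(x_n,y_n)$.

**Algorithm 3.1.** Start from any $z_0\in H$. At step $n$, choose any subgradients in (1.3) and compute
$$\begin{cases}u_n=x_n-(1-\tau_n)(x_n-P_{C_n}x_n)-\tau_nA^*(Ax_n-By_n),\\ x_{n+1}=\alpha_nf_1(z_n)+(1-\alpha_n)(\rho_nx_n+(1-\rho_n)u_n),\\ v_n=y_n-(1-\tau_n)(y_n-P_{Q_n}y_n)+\tau_nB^*(Ax_{n+1}-By_n),\\ y_{n+1}=\alpha_nf_2(z_n)+(1-\alpha_n)(\rho_ny_n+(1-\rho_n)v_n).\end{cases} \tag{3.1}$$

The parameters may depend on the iterates. Put
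$$M=\max\{1,\|A\|^2,\|B\|^2\},\qquad L_n=\max_{k\le n}\max\{1,\|\zeta_k\|,\|\eta_k\|\},$$
$$\sigma_n=L_n\tau_n,\qquad\gamma_n=(1-\rho_n)\tau_n.$$
Since $L_n$ is known before $\tau_n$ is used, one may prescribe $\sigma_n$ and set $\tau_n=\sigma_n/L_n$. Our assumptions are as follows.

$(c_1)$ $F=I-f$ is Lipschitz and $\mu$-strongly monotone, that is, $\langle Fz-Fz',z-z'\rangle\ge\mu\|z-z'\|^2$ with $\mu>0$. Every contraction $f$ qualifies.

$(c_2)$ $\alpha_n,\tau_n\in(0,1)$, $\rho_n\in[0,1)$, $\limsup\rho_n<1$, and $\limsup\tau_n<1/(2M-1)$.

$(c_3)$ $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $\omega^\sharp(\sigma_n)\prec\alpha_n\prec\sigma_n$ for some modulus $\omega$.

$(c_4)$ $|m_{n+1}-m_n|+(\gamma_n-m_n)^2\prec\alpha_n$ for some real sequence $\{m_n\}$.

Condition $(c_4)$ holds with $m_n=\gamma_n$ if $\{\gamma_n\}$ has bounded variation, and with $m_n=0$ if $\tau_n^2\prec\alpha_n$. By Lemma 2.2(iv), it follows from $(c_3)$ whenever $h_*>0$. The use of the conjugate-type function $\omega^\sharp$ is modelled on the penalization condition of Attouch and Czarnecki [1].

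**Theorem 3.2.** *Assume $(c_1)$–$(c_4)$, and let $\{z_n\}$ be generated by Algorithm 3.1.*

(i) *If $S\ne\emptyset$, then $z_n$ converges strongly to the unique $z^*\in S$ such that*
$$\langle(I-f)z^*,z-z^*\rangle\ge0,\qquad\forall z\in S. \tag{3.2}$$

(ii) *If $S=\emptyset$, then $\{z_n\}$ is unbounded.*

*Proof.* Define $R_n\ge0$, $\Delta_n$ and $\varepsilon_n$ by
$$R_n^2=\|x_n-P_{C_n}x_n\|^2+\|y_n-P_{Q_n}y_n\|^2,\qquad\Delta_n=R_n^2+\tau_n(h(z_n)-h_*)^+,$$
$$\varepsilon_n=\alpha_n^2+\omega^\sharp(\sigma_n)+|m_{n+1}-m_n|+(\gamma_n-m_n)^2.$$
Then $\varepsilon_n\prec\alpha_n$, and in particular $\varepsilon_n\to0$. By (1.3), $c(x_n)\le\langle\zeta_n,x_n-P_{C_n}x_n\rangle$, and likewise for $q$. Hence
$$V(z_n)\le L_nR_n. \tag{3.3}$$

Discarding finitely many indices, we may assume that $\tau_n\le\bar\tau<1/(2M-1)\le1/M$ and that $|m_n|M\le1-\chi$ for some $\chi>0$. For $p\in D$, we use the following version of Moudafi's Lyapunov function [11, 12]:
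$$\Gamma_n(p)=N_{m_n}(z_n-p),\qquad N_m(x,y)=\|x\|^2+\|y\|^2-m\|Ax\|^2.$$
It satisfies $\chi\|z_n-p\|^2\le\Gamma_n(p)\le2\|z_n-p\|^2$. The constants $K$ may depend on $p$, but not on $n$. The proof has five steps.

**Step 1.** We show that there are $\kappa_0,K_0>0$, independent of $p\in D$, such that
$$\Gamma_{n+1}(p)\le\Gamma_n(p)-2\alpha_n\langle Fz_n,z_n-p\rangle-\kappa_0\Delta_n+K_0\tau_n(h(p)-h_*)+K\varepsilon_nW_n, \tag{3.4}$$
where $W_n=1+\|z_n-p\|^2$.

Write $p=(\bar x,\bar y)$ and put
$$\bar r=A\bar x-B\bar y,\quad r_n=Ax_n-By_n,\quad r_n'=Ax_{n+1}-By_n,\quad a_n=A(x_n-\bar x),$$
$$d_n=(x_n-u_n,\,y_n-v_n),\qquad\lambda_n=(1-\alpha_n)(1-\rho_n).$$
Then $\inf\lambda_n>0$ and $z_{n+1}=z_n-\lambda_nd_n-\alpha_nFz_n$.

Since $\bar x\in C_n$, we have $\langle x_n-P_{C_n}x_n,x_n-\bar x\rangle\ge\|x_n-P_{C_n}x_n\|^2$, and similarly for $y_n$. Moreover, $a_n-r_n=a_{n+1}-r_n'=B(y_n-\bar y)-\bar r$. Expanding squares therefore gives
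$$-2\langle a_n,r_n\rangle+2\langle B(y_n-\bar y),r_n'\rangle=\|a_{n+1}\|^2-\|a_n\|^2+\|\bar r\|^2-\|r_n\|^2-\|r_n'-\bar r\|^2.$$
Consequently,
$$-2\langle d_n,z_n-p\rangle\le-2(1-\tau_n)R_n^2+\tau_n\big(\|a_{n+1}\|^2-\|a_n\|^2+h(p)-h(z_n)-\|r_n'-\bar r\|^2\big). \tag{3.5}$$

On $[0,\bar\tau]$ we have $(1-\tau)/2+\tau M<1$. So we can fix $\kappa\in(0,1-\bar\tau)$ with
$$(1+\kappa)\Big(\frac{(1-\tau)^2}{2(1-\tau)-\kappa}+\tau M+\kappa\Big)\le1,\qquad0\le\tau\le\bar\tau.$$
Let $\nu_n=\tau_nM/(\tau_nM+\kappa)$. The Cauchy–Schwarz inequality with weights $2(1-\tau_n)-\kappa$ and $\tau_n\nu_n$, applied to each component of $d_n$, yields
$$(1+\kappa)\|d_n\|^2\le(2(1-\tau_n)-\kappa)R_n^2+\tau_n\nu_n(\|r_n\|^2+\|r_n'\|^2).$$
Add this to (3.5), and use $\nu\|r'\|^2-\|r'-\bar r\|^2\le\frac{\nu}{1-\nu}\|\bar r\|^2$ for $0<\nu<1$. For
$$T_n=-2\langle d_n,z_n-p\rangle+(1+\kappa)\|d_n\|^2-\tau_n(\|a_{n+1}\|^2-\|a_n\|^2)$$
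we obtain
$$\begin{aligned}T_n&\le-\kappa R_n^2+\tau_n\Big(\frac{h(p)}{1-\nu_n}-(1-\nu_n)h(z_n)\Big)\\ &\le-\frac\kappa2\Delta_n+\frac2\kappa\tau_n(h(p)-h_*)+\frac{2M}\kappa\tau_n^2h_*+\Big[\tau_n(h_*-h(z_n))^+-\frac\kappa2R_n^2\Big].\end{aligned}$$
Here we used $1-\nu_n\ge\kappa/2$ and $(1-\nu_n)^{-1}-(1-\nu_n)\le2M\tau_n/\kappa$.

By (2.1), (3.3), concavity and Lemma 2.2(iv), the square bracket is at most
$$(1+\|z_n\|)\sigma_n\omega(R_n)-\frac\kappa2R_n^2\le\frac\kappa2\,\omega^\sharp\Big(\frac2\kappa(1+\|z_n\|)\sigma_n\Big)\le K\omega^\sharp(\sigma_n)W_n.$$
The same lemma gives $\tau_n^2h_*\le K\omega^\sharp(\tau_n)\le K\omega^\sharp(\sigma_n)$. Thus
$$T_n\le-\frac\kappa2\Delta_n+\frac2\kappa\tau_n(h(p)-h_*)+K\varepsilon_nW_n. \tag{3.6}$$

Young's inequality gives $(1+\frac\kappa2)\|z_{n+1}-z_n\|^2\le(1+\kappa)\lambda_n\|d_n\|^2+K\alpha_n^2W_n$. Expanding $\|z_{n+1}-p\|^2$, we find
$$\begin{aligned}\Gamma_{n+1}(p)-\Gamma_n(p)\le{}&-2\alpha_n\langle Fz_n,z_n-p\rangle+\lambda_nT_n-\frac\kappa2\|z_{n+1}-z_n\|^2+K\alpha_n^2W_n\\ &+(\lambda_n\tau_n-m_n)(\|a_{n+1}\|^2-\|a_n\|^2)+(m_n-m_{n+1})\|a_{n+1}\|^2.\end{aligned} \tag{3.7}$$
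Since $R_n\le\|z_n-p\|$ and $F$ is Lipschitz, (3.1) gives $W_{n+1}\le KW_n$. Also $|\lambda_n\tau_n-\gamma_n|\le\alpha_n$. The second line of (3.7) is therefore at most
$$K\sqrt{\varepsilon_nW_n}\,\|z_{n+1}-z_n\|+K\varepsilon_nW_n\le\frac\kappa2\|z_{n+1}-z_n\|^2+K\varepsilon_nW_n.$$
Together with (3.6), this proves (3.4) with $K_0=2/\kappa$ and $\kappa_0=\frac\kappa2\inf\lambda_n$.

**Step 2.** We show that $\{z_n\}$ is bounded if $S\neq\emptyset$.

For small $t>0$, the map $P_S(I-tF)$ is a contraction, so (3.2) has a unique solution $z^*$. Put $\ell_n=\langle Fz^*,z^*-z_n\rangle$. Strong monotonicity and (3.4) give
$$\Gamma_{n+1}(z^*)\le(1-\mu\alpha_n+K\varepsilon_n)\Gamma_n(z^*)+K\varepsilon_n+2\alpha_n\ell_n. \tag{3.8}$$
Since $2\ell_n\le\frac\mu2\Gamma_n(z^*)+K$, Lemma 2.4(i) gives boundedness.

Whenever $\{z_n\}$ is bounded, whether or not $S$ is empty, $\{L_n\}$ is bounded as well. Then $\alpha_n\prec\tau_n$ and $\sum\tau_n=\infty$, and (3.4) implies, for each $p\in D$,
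$$\Gamma_{n+1}(p)\le\Gamma_n(p)-\kappa_0\Delta_n+K_0\tau_n(h(p)-h_*)+K_p(\alpha_n+\varepsilon_n) \tag{3.9}$$
with a constant $K_p$.

**Step 3.** We show that, if $S\ne\emptyset$, the set $E=\{n:\ell_n\ge\delta\}$ is null for every $\delta>0$.

Suppose not. Then there is an ultrafilter $\mathcal U$ containing $E$ and the complement of every null set, in particular of every finite set. All limits in this step are taken along $\mathcal U$. Every bounded sequence in $H$ has a weak limit along $\mathcal U$.

For $p\in S$, (3.9) shows that
$$\xi_n^p:=\Gamma_n(p)-\Gamma_{n+1}(p)+K_p(\alpha_n+\varepsilon_n)\ge\kappa_0\Delta_n\ge0.$$
Telescoping gives $\xi^p(I)\le K(1+\alpha(I))$ for all intervals $I$. By Lemma 2.5, (2.2) and $\varepsilon_n\prec\alpha_n$, we have, for every fixed $p\in S$,
$$\xi^p(J(n))\to0,\qquad\Delta(J(n))\to0,\qquad\alpha(J(n))+\varepsilon(J(n))\to0. \tag{3.10}$$

Let $t_n=\Delta(J(n))^{1/2}+1/(n+1)$, so that $t_n\to0$. If $t_n<1$, take the shortest interval starting at $n$ on which the $\tau_k$ sum to at least $t_n$, and let $n'$ minimize $h(z_k)$ on it. For the other $n$, put $n'=n$. In the first case the interval lies in $J(n)$, and $t_n(h(z_{n'})-h_*)^+\le\Delta(J(n))\le t_n^2$. Hence
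$$(h(z_{n'})-h_*)^+\le t_n,\qquad R_n,R_{n'}\le t_n,\qquad\sum_{k=n}^{n'-1}\tau_k\le t_n.$$
Let $a$ and $b$ be the weak limits of $z_{n'}$ and $z_n$, respectively. By (3.3) and weak lower semicontinuity, $a\in S$ and $b\in D$.

We prove that $a=b$ by an argument of Opial's type [14]. Taking $p=a$ in (3.10) gives
$$\Gamma_{n'}(a)-\Gamma_n(a)\to0.$$
Summing (3.9) with $p=b$ from $n$ to $n'-1$ gives
$$\lim\big(\Gamma_{n'}(b)-\Gamma_n(b)\big)\le0.$$
Since $|m_{n'}-m_n|\le\varepsilon(J(n))$, the sequences $m_n$ and $m_{n'}$ have a common limit $m$. The expression $N_m(z-b)-N_m(z-a)$ is a continuous affine function of $z$, with coefficients affine in $m$. Therefore
$$\Gamma_{n'}(b)-\Gamma_{n'}(a)\to N_m(a-b),\qquad\Gamma_n(b)-\Gamma_n(a)\to-N_m(a-b).$$
Subtracting gives $2N_m(a-b)\le0$, so $b=a\in S$. But $E\in\mathcal U$ implies $\langle Fz^*,z^*-b\rangle\ge\delta$, contrary to (3.2).

**Step 4.** We prove (i).

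With $E$ as in Step 3, we have $\alpha_n\ell_n^+\le\delta\alpha_n+K\alpha_n1_E(n)$. Since $\delta>0$ is arbitrary and $E$ is null, $\alpha_n\ell_n^+\prec\alpha_n$. Apply Lemma 2.4(i) to (3.8), with $\beta=0$ and $\xi_n=K\varepsilon_n+2\alpha_n\ell_n^+$. It gives $\Gamma_n(z^*)\to0$, so $z_n\to z^*$.

**Step 5.** We prove (ii).

Suppose that $S=\emptyset$ and $\{z_n\}$ is bounded. Then $\liminf\big(R_n^2+(h(z_n)-h_*)^+\big)>0$, since otherwise (3.3) would give a weak cluster point in $S$. Thus $\Delta_n\ge\delta\tau_n$ for some $\delta>0$ and all large $n$. Choose $p\in D$ with $K_0(h(p)-h_*)\le\kappa_0\delta/2$. By (3.9), for large $n$,
$$\Gamma_{n+1}(p)\le\Gamma_n(p)-\tfrac12\kappa_0\delta\tau_n+K_p(\alpha_n+\varepsilon_n).$$
Since $\alpha_n+\varepsilon_n\prec\tau_n$ and $\sum\tau_n=\infty$, summation gives $\Gamma_n(p)\to-\infty$. This contradicts $\Gamma_n(p)\ge0$. □

We first return to a constant step.

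**Corollary 3.3.** *Let the SEP be consistent, and assume $(c_1)$ and $(c_2)$ with $\tau_n\equiv\tau$. If $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $|\rho_{n+1}-\rho_n|\prec\alpha_n$, then $z_n\to z^*$.*

*Proof.* Take $\omega=0$ and $m_n=\gamma_n$, and note that $\sigma_n\ge\tau$. □

This contains [18, Theorem 3.2]. Indeed, with $M'=\max\{M,2\}$, that theorem assumes $\tau<1/(1+M')$ and the existence of a number in the interval $\big(\frac{\tau M'}{1-\tau M'},\frac{1+\tau}{1-\tau}\big)$. The interval is nonempty only when $\tau<1/(2M'-1)$. Corollary 3.3 removes the bound $1/\sqrt2$ and the monotonicity of $\{\alpha_n\}$, and it weakens the monotonicity of $\{\rho_n\}$.

**Corollary 3.4.** *Assume $(c_1)$. Let $\rho_n\in[0,1)$ be arbitrary with $\limsup\rho_n<1$, and let $\tau_n=1/(L_n\sqrt{n+2})$.*

(i) *With $\alpha_n=1/(\sqrt{n+2}\,\log(n+3))$, the conclusions of Theorem 3.2 hold for every problem that has an exponent. This includes all consistent problems, all problems satisfying Slater's condition, and all finite-dimensional problems with semialgebraic $c$ and $q$.*

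(ii) *For every problem there is a sequence $\{\alpha_n\}$, depending only on a modulus, for which those conclusions hold.*

*Proof.* Here $\sigma_n=(n+2)^{-1/2}$. In (i), we have $\sum\alpha_n=\infty$, $\alpha_n=o(\sigma_n)$, and $\sigma_n^{2/(2-\theta)}=o(\alpha_n)$ for every $\theta\in(0,1]$. The listed classes are covered by Lemma 2.2. In (ii), take
$$\alpha_n=\sigma_n\min\Big\{1,\ \max\Big\{\frac1{\log(n+3)},\ \sqrt{\omega^\sharp(\sigma_n)/\sigma_n}\Big\}\Big\}.$$
Then $(c_3)$ holds because $\omega^\sharp(s)=o(s)$. In both cases $\tau_n^2=o(\alpha_n)$, which gives $(c_4)$. □

The rule in (i) requires no knowledge of an operator norm, a Slater point or an exponent. Its steps vanish even on consistent problems. If $M$ is known, this can be avoided without knowing whether the problem is consistent. Put
$$\Phi(z)=h(z)+\frac{1+\|z\|}{\log(e+1/V(z))},$$
where the fraction is $0$ if $V(z)=0$.

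**Corollary 3.5.** *Assume $(c_1)$, and suppose that the problem has an exponent and $S\ne\emptyset$. Let $\rho_n\equiv\rho\in[0,1)$, $0<\sigma_0<1/(2M-1)$, $\hat\sigma_n=\sigma_0/\sqrt{n+1}$ and $\alpha_n=\hat\sigma_n/\log(n+3)$. Set $\tau_n=\sigma_n/L_n$, where for $n\ge1$*
$$\sigma_n=\begin{cases}\sigma_{n-1},&\text{if }\min_{k\le n}\Phi(z_k)\le(\log(n+3))^{-1/2},\\ \hat\sigma_n,&\text{otherwise.}\end{cases}$$
*Then $z_n\to z^*$. Moreover, $\inf\tau_n>0$ if and only if the SEP is consistent.*

*Proof.* Suppose $h_*>0$, and let $\omega$ be a power modulus. Since $\min\{\omega(t),h_*\}\le K/\log(e+1/t)$, (2.1) gives $h_*\le K\Phi(z)$ for all $z$. Thus $\sigma_n=\hat\sigma_n$ for large $n$, and Theorem 3.2 applies as in Corollary 3.4(i).

Suppose $h_*=0$. By induction, $\hat\sigma_n\le\sigma_n\le\sigma_{n-1}$. Hence $\{\gamma_n\}$ is non-increasing, and Theorem 3.2 applies with $\omega=0$ and $m_n=\gamma_n$. Summing (3.9) with $p=z^*$ gives $\sum_{k\le n}\Delta_k\le K\sqrt n/\log n$ for large $n$. So some $k\le n$ satisfies $\Delta_k\le K/(\sqrt n\log n)$.

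Since $\{L_n\}$ is bounded, $\tau_k\ge1/(K\sqrt n)$. It follows that $h(z_k)\le K/\log n$ and $V(z_k)\le Kn^{-1/4}$, so $\Phi(z_k)\le K/\log n$. Therefore $\sigma_n$ is eventually constant and $\inf\tau_n>0$. □

Finally, we prove necessity. Let $\mathcal P_\theta$ be the class of problems with exponent $\theta$, Lipschitz $c$ and $q$, $S\ne\emptyset$, and $\|A\|,\|B\|\le1$. The last condition can always be arranged by a common rescaling of $A$ and $B$. We say that prescribed parameter sequences *solve* a class if $z_n\to z^*$ strongly for every problem in it, every $f$ satisfying $(c_1)$, every $z_0$, and every choice of subgradients.

**Theorem 3.6.** *Let $\{\alpha_n\},\{\rho_n\},\{\tau_n\}$ be prescribed sequences satisfying $(c_2)$ with $M=1$. Let $\theta\in(0,1]$. If $\theta<1$, assume also that $\{\tau_n\}$ is non-increasing. Then the sequences solve $\mathcal P_\theta$ if and only if*
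$$\sum\alpha_n=\infty\qquad\text{and}\qquad\tau_n^{2/(2-\theta)}\prec\alpha_n\prec\tau_n. \tag{3.11}$$
*For $\theta=1$, the same equivalence holds for the subclass satisfying Slater's condition.*

*Proof.* Assume (3.11). Then $\alpha_n\to0$ and $\tau_n^2\prec\alpha_n$. Since $\{L_n\}$ is bounded for Lipschitz constraints, Theorem 3.2 applies.

Conversely, suppose that the sequences solve the class. We use two test problems, both of which satisfy Slater's condition when $\theta=1$.

**Step 1.** We show that $\sum\alpha_n=\infty$ and $\alpha_n\prec\tau_n$.

Take $H_1=H_2=H_3=\mathbb R$, $A=1$, $B=0$, $c=q\equiv-1$, $f\equiv(1,0)$ and $z_0=(0,1)$. This problem is consistent, $z^*=(0,0)$, and
$$x_{n+1}=\alpha_n+(1-\alpha_n)(1-\gamma_n)x_n,\qquad y_{n+1}=(1-\alpha_n)y_n.$$
From $y_n\to0$ we get $\sum\alpha_n=\infty$. From $0\le x_n\to0$ we get $\alpha_n/2\le x_{n+1}-x_n+\tau_nx_n$ for large $n$. Lemma 2.4(ii) gives $\alpha_n\prec\tau_n$. In particular, $\alpha_n\to0$, $\sum\gamma_n=\infty$, and (2.2) holds.

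**Step 2.** We construct an inconsistent test problem. It uses the coordinate maximum familiar from the lower bounds of Nemirovski and Yudin [13].

Put $k=1/\theta$. Let $\varphi(s)=s$ if $k=1$, and $\varphi(s)=\int_0^s\min\{1,t^+\}^{k-1}dt$ if $k>1$. In both cases $\varphi$ is convex, differentiable and $1$-Lipschitz, with $\varphi(s)=s^k/k$ on $[0,1]$. Take $H_1=\mathbb R\times\ell^2$, $H_2=H_3=\mathbb R$, $f\equiv0$, and
$$A(s,w)=s,\qquad By=y,\qquad c(s,w)=\varphi(s)+\sup_{j\ge0}\langle w,e_j\rangle,\qquad q(y)=1-y,$$
where $\{e_j\}$ is the standard basis of $\ell^2$.

The supremum is nonnegative, so $s\le0$ on $C$. Thus $h_*=1$ and $z^*=(0,0,1)$. If $V(z)=t\le1/k$, then $s\le(kt)^\theta$ and $y\ge1-t$, whence
$$h_*-h(z)\le2(1-y+s)\le2(t+(kt)^\theta).$$
For $t>1/k$, we have $h_*-h(z)\le1\le(kt)^\theta$. So the problem belongs to $\mathcal P_\theta$.

Start at $z_0=z^*$, and write $x_n=(s_n,w_n)$. By induction, all coordinates of $w_n$ are nonpositive and those of index at least $n$ vanish. We may therefore choose $\zeta_n=(\varphi'(s_n),e_n)$, and (3.1) gives
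$$w_{n+1}=(1-\alpha_n)(w_n-b_ne_n),\qquad s_{n+1}=(1-\alpha_n)\big(s_n-b_n\varphi'(s_n)+\gamma_n(y_n-s_n)\big), \tag{3.12}$$
where
$$b_n=\frac{(1-\rho_n)(1-\tau_n)\varphi(s_n)^+}{1+\varphi'(s_n)^2}.$$
By assumption, $s_n\to0$, $w_n\to0$ and $y_n\to1$. Since $w_n\perp e_n$,
$$(1-\alpha_n)^2b_n^2\le\|w_{n+1}\|^2-\|w_n\|^2+2\alpha_n\|w_n\|^2.$$
Lemma 2.4(ii) gives $b_n^2\prec\alpha_n$.

For large $n$ we have $\alpha_n\le\frac12$, $y_n-s_n\ge\frac12$, and $0\le b_n\varphi'(s_n)\le(s_n^+)^{2k-1}\le s_n^+$. Hence (3.12) gives $s_{n+1}\ge\min\{s_n,0\}+\gamma_n/4$. As $\sum\gamma_n=\infty$, the $s_n$ are eventually positive, and then $s_n^k\le Kb_n$. We conclude that
$$\tau_n\le Ks_{n+1}\ \text{ for large } n,\qquad |s_n|^{2k}\prec\alpha_n. \tag{3.13}$$

**Step 3.** We show that $\tau_n^{2/(2-\theta)}\prec\alpha_n$.

If $\theta=1$, this follows from (3.13), because shifting an interval by one index changes its $\alpha$-sum by at most $1$.

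Let $\theta<1$. By (3.12), for large $n$,
$$\gamma_n/4\le s_{n+1}-s_n+\alpha_ns_n+s_n^{2k-1}.$$
Partition the indices into consecutive intervals $J_1,J_2,\dots$ of the form $J(n)$. Summing over $J_i$ and using (2.2) and $s_n\to0$, we get $\sum_{n\in J_i}s_n^{2k-1}\ge1/K$ for large $i$. Hölder's inequality then gives
$$|J_i|^{-1/(2k-1)}\le K\sum_{n\in J_i}s_n^{2k}.$$
Since $\{\tau_n\}$ is non-increasing, $\tau_n\le2/|J_i|$ on $J_{i+1}$. Also $2/(2-\theta)=1+1/(2k-1)$. Therefore
$$\sum_{n\in J_{i+1}}\tau_n^{2/(2-\theta)}\le2\Big(\frac2{|J_i|}\Big)^{1/(2k-1)}\le K\sum_{n\in J_i}s_n^{2k}.$$
Let a sufficiently late interval $I$ meet exactly $J_{i+1},\dots,J_{j+1}$, and put $I'=J_i\cup\dots\cup J_j$. Then $\alpha(I')\le\alpha(I)+1$ by (2.2), and
$$\sum_{n\in I}\tau_n^{2/(2-\theta)}\le K\sum_{n\in I'}s_n^{2k}.$$
The claim now follows from (3.13). □

**Remark 3.7.** For $\alpha_n=(n+2)^{-a}$ and $\tau_n=(n+2)^{-b}$ with $a,b>0$, condition (3.11) reads
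$$a\le1,\qquad b<a<\frac{2b}{2-\theta}.$$
No constant step satisfies (3.11), so the step in (1.4) must be allowed to vary if consistency is dropped. Theorem 3.6 is a worst-case statement over Hilbert spaces, and its second test problem is infinite-dimensional. We do not claim that the bound $1/(2M-1)$ is optimal, or that $(c_4)$ is necessary for consistent problems.
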